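\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of Consistency for \\ Group Sparse Causal Network Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolstad, Van Veen and Nowak gave conditions under which the Group Lasso recovers the links of a sparse multivariate autoregressive network of growing size. The main one is that every ``false connection score'' is below one. We give a short, self-contained proof of this consistency result. A comparison of two volumes replaces the usual analysis of the inverse sample covariance matrix, and the only concentration estimate needed is the chi-square tail bound. We also correct the statement. The success probability $1-\exp(-\Theta(n))$ claimed for $n$ observations is false, already for two independent nodes. Under the hypotheses of the original proof, the error probability is $\exp(-\Omega(n\lambda^2/p))$, where $\lambda$ is the penalty weight and $p$ is the model order. This exponent is best possible.
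\end{abstract}

\section{Introduction}

In causal network inference one records a time series at each of $N$ nodes and asks which nodes directly drive which others. A convenient setting is the sparse multivariate autoregressive time-series (SMART) model of Bolstad, Van Veen and Nowak \cite{bvn}:
\begin{equation}
\label{eq:model}
x_i(t)=\sum_{k\in S_i}\sum_{\ell=1}^{p}a_{i,k}(\ell)\,x_k(t-\ell)+u_i(t),\qquad i=1,\dots,N.
\end{equation}
The process is stationary, centered and Gaussian, and the innovation $u(t)\sim\mathcal N(0,\Sigma)$ is independent of the past. The set $S_i$ lists the parents of node $i$ and has at most $m$ elements. The task is to find every $S_i$ from $n$ observations.

Each link is described by a vector $a_{i,k}\in\Rb^p$, so a natural estimator is the Group Lasso (gLasso) \cite{yuan} with one group per link. The main theorem of \cite{bvn} says that this estimator finds exactly the true links with high probability when certain false connection scores stay below one. The parameters $N$, $m$ and $p$ may all grow with $n$.

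Our contribution is a simpler proof. The substantial step is to show that an oracle, who runs the gLasso on the true parents only, lands near the true coefficients. The usual argument solves the optimality equations for the oracle's error and then controls the spectrum of a random matrix of growing size. We instead evaluate the objective at one fixed point at a time, where its random part is a scaled chi-square variable. Convexity does the rest. If a sublevel set fills most of a small ball and also reaches far away, it must occupy appreciable volume in between, and Markov's inequality makes that unlikely.

One part of the published statement cannot be proved, because it is false. The penalty weight $\lambda$ tends to zero in \cite[Theorem~1]{bvn}, yet the error probability is claimed to be $\exp(-\Theta(n))$. We exhibit a two-node network on which it is at least $\frac18\exp(-n\lambda^2)$ for large $n$. We prove exact recovery under the hypotheses used in the original proof, with the best exponent that those hypotheses allow.

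Section~\ref{sec:background} defines the estimators and reviews earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} examines the error exponent on examples. Appendix~\ref{app:main} contains the entire consistency proof.

\section{Network Inference with the Group Lasso}
\label{sec:background}

\subsection{The SG and SCSG Estimates}

As in \cite[Theorem~1]{bvn}, the data are $n$ independent copies of $(x(t),x(t-1),\dots,x(t-p))$, one per row. The vectors $y_i,u_i\in\Rb^n$ hold the copies of $x_i(t)$ and $u_i(t)$. The $n\times p$ matrix $X_j$ holds the copies of $(x_j(t-1),\dots,x_j(t-p))$. Thus
\[
y_i=\sum_{k\in S_i}X_ka_{i,k}+u_i,
\]
with $u_i$ independent of $(X_1,\dots,X_N)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

For $\lambda>0$, the SMART gLasso (SG) estimate at node $i$ minimizes
\begin{equation}
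\label{eq:sg}
F_i(b)=\frac1n\Big\|y_i-\sum_{j=1}^N X_jb_j\Big\|^2+\lambda\sum_{j=1}^N\|b_j\|
\end{equation}
over $b_1,\dots,b_N\in\Rb^p$. The self-connected variant (SCSG) leaves $\|b_i\|$ out of the penalty. We say that the estimator \emph{recovers the network} if, for every $i$, the minimizer is unique and its nonzero blocks are exactly those in $S_i$.

\subsection{Existing Consistency Results and Proofs}

Meinshausen and B\"uhlmann \cite{mb} treated Gaussian graphical models, where the groups have size one, and obtained an error exponent of order $n\lambda^2$. They solve the oracle problem and then split each irrelevant regressor into its regression on the relevant ones plus an independent remainder. Certifying the oracle solution in this way is also the primal--dual witness method of Wainwright \cite{wainwright}. We keep this outline, as does \cite{bvn}. Our treatment of false positives is the argument of \cite{mb} applied to groups.

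Bach \cite{bach} proved gLasso consistency in fixed dimension, under a condition that coincides with the false connection condition for unit weights. Obozinski, Wainwright and Jordan \cite{owj} handled growing dimension for multivariate regression. Basu, Shojaie and Michailidis \cite{basu} and Lee, Sun and Taylor \cite{lee} later gave general selection theorems. These two theorems assume an incoherence condition on the sample covariance, uniformly over the directions of the active blocks. The false connection condition concerns only the population covariance and the true directions, so they do not apply directly.

The proof in \cite{bvn} expresses the oracle error through the inverse sample covariance matrix and imports two spectral estimates for that matrix from \cite{owj}. It also relies on an incorrect lemma. For independent $v,w\sim\mathcal N(0,I_n)$, \cite[Lemma~3]{bvn} asserts that $\Pb(|v^Tw|\ge\sqrt{5n})\le e^{-n}$, whereas by the central limit theorem this probability tends to about $0.025$.

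The shortest repair we know by existing methods combines the conditioning argument of \cite{mb} with two further estimates. One bounds the noise projected onto the parents. The other bounds the least singular value of a Gaussian matrix, and rests on Gaussian comparison and concentration theorems \cite{ds} or on a covering argument. Our proof needs neither estimate, and it never inverts a sample matrix. Lemma~\ref{lem:volume}, whose proof takes a few lines, takes their place.

That lemma is a quantitative relative of the classical convexity lemmas, which locate minimizers from pointwise convergence in fixed dimension; see Hjort and Pollard \cite{hp}. Shrinking a convex set toward a point to compare volumes is familiar from the analysis of cutting plane methods \cite{ny}. We have not seen the two ideas combined in this form.

\section{Consistency of SMART gLasso}
\label{sec:main}

For a set $I$ of nodes, let $X_I$ consist of the blocks $X_k$, $k\in I$, and put $R_{I,J}=\frac1n\E[X_I^TX_J]$.\footnote{The factor $1/n$ is omitted from the definition in \cite{bvn}, but Appendix~A of that paper uses $R$ as the covariance of a single row, as we do. The networks of Theorem~\ref{thm:lower} satisfy the assumptions under either convention.} For $j\notin S_i$, the population regression of $X_j$ on $X_{S_i}$ has coefficient matrix
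\[
\Psi_{j,S_i}=R_{S_i,S_i}^{-1}R_{S_i,j},
\]
with $p\times p$ blocks $\Psi_{j,k}$, $k\in S_i$. Let $\kappa>0$ be any upper bound on $\max_j\|R_{j,j}\|$.

\begin{theorem}
\label{thm:main}
Fix positive constants $C_{power}$, $C_{con}$, $C_{min}$, $C_{max}$ and $C_{fcs}<1$. There is a $c>0$, depending only on them, with the following property. Suppose that for all nodes $i$:
\begin{enumerate}
\item \label{as:scale} \textbf{Scaling:} $m\lambda^2\le c$ and $p/(n\lambda^2)\le c$.
\item \label{as:power} \textbf{Signal Power:} $\E[x_i^2(t)]\le C_{power}$.
\item \label{as:con} \textbf{Connection Strength:} $\|a_{i,k}\|\ge C_{con}$ for all $k\in S_i$.
\item \label{as:min} \textbf{Minimum Power:} $\|R_{S_i,S_i}^{-1}\|\le C_{min}^{-1}$.
\item \label{as:max} \textbf{Maximum Cross Correlation:} $\|R_{S_i,S_i^C}\|\le C_{max}$.
\item \label{as:fcs} \textbf{False Connection Score:} for all $j\notin S_i$,
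\begin{equation}
\label{eq:fcs}
\Big\|\sum_{k\in S_i}\Psi_{j,k}^T\frac{a_{i,k}}{\|a_{i,k}\|}\Big\|\le C_{fcs}.
\end{equation}
\end{enumerate}
Then SG recovers the network, except with probability at most
\begin{equation}
\label{eq:bound}
4Ne^{-cn}+N^2e^{-cn\lambda^2/\kappa}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Assumptions~\ref{as:power}--\ref{as:fcs} are those of \cite{bvn}. Assumption~\ref{as:scale} is weaker than its counterpart there, which requires both quantities to tend to zero. The proof in \cite[Appendix~A]{bvn} makes the scaling precise through positive constants $c_1,\dots,c_4$:
\begin{gather}
N=\mathcal O(n^{c_1}),\quad m=\mathcal O(n^{c_2}),\quad p=\mathcal O(n^{c_3}),\quad \lambda=\Theta(n^{-c_4/2}),\label{eq:poly}\\
c_2<c_4,\qquad c_3+c_4<1.\label{eq:gap}
\end{gather}
In this regime we obtain the theorem of \cite{bvn} with its probability corrected.

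\begin{cor}
\label{cor:asym}
Under Assumptions~\ref{as:power}--\ref{as:fcs}, (\ref{eq:poly}) and (\ref{eq:gap}), SG recovers the network with probability $1-\exp(-\Omega(n\lambda^2/p))$, which tends to one. If $\kappa$ is bounded, the probability is $1-\exp(-\Omega(n\lambda^2))$, and (\ref{eq:gap}) may be weakened to $m\lambda^2\to0$ and $p/(n\lambda^2)\to0$.
\end{cor}

\begin{IEEEproof}
Assumption~\ref{as:scale} holds for large $n$. Since $\|R_{j,j}\|\le\operatorname{tr}R_{j,j}$, we may always take $\kappa=pC_{power}$. In both cases the stated exponent is $\mathcal O(n)$ and grows at least like a positive power of $n$, so it absorbs the polynomial factors in (\ref{eq:bound}).
\end{IEEEproof}

The next result shows that the exponent $n\lambda^2/\kappa$ is the right one.

\begin{theorem}
\label{thm:lower}
Let $N\ge2$, $p\ge1$ and $1\le\kappa\le p+1$. There is a SMART network with $m=1$ and $\|R_{j,j}\|=\kappa$ that satisfies Assumptions~\ref{as:power}--\ref{as:fcs} with $C_{power}=2$, $C_{con}=\frac12$, $C_{min}=1$ and any $C_{max},C_{fcs}>0$, and has the following property. For all $n\ge2p$ and $\lambda>0$, the probability that no minimizer of $F_1$ has the correct support is at least
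\begin{equation}
\label{eq:lower}
\big(1-e^{-n/144}\big)\Big[1-\exp\Big(-\frac{N-1}{4}\,e^{-n\lambda^2/\kappa}\Big)\Big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The consistency proof also covers the self-connected estimator.

\begin{cor}
\label{cor:scsg}
Suppose that $i\in S_i$ for every $i$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:asym} hold for SCSG, with the term $k=i$ deleted from (\ref{eq:fcs}).
\end{cor}

\begin{IEEEproof}
See Appendix~\ref{app:scsg}.
\end{IEEEproof}

\section{Recovery of Example Networks}
\label{sec:examples}

\subsection{Networks of Fixed Size}

Take $N=2$ and $p=\kappa=1$ in Theorem~\ref{thm:lower}. The network then consists of two independent series $x_i(t)=\frac12x_i(t-1)+u_i(t)$, and (\ref{eq:lower}) exceeds $\frac18e^{-n\lambda^2}$ for large $n$. With $\lambda=n^{-1/4}$, every hypothesis of \cite[Theorem~1]{bvn} holds, but SG fails with probability at least $\frac18e^{-\sqrt n}$. The same bound rules out an error probability of $\exp(-\Theta(n))$ for every sequence $\lambda\to0$.

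An exponent linear in $n$ is available if $\lambda$ is held constant. For a fixed network satisfying Assumptions~\ref{as:power}--\ref{as:fcs} and a fixed $\lambda$ with $m\lambda^2\le c$, Theorem~\ref{thm:main} gives recovery with probability $1-\exp(-\Omega(n))$.

\subsection{Networks of Growing Order}

Taking $\kappa=p+1$ in Theorem~\ref{thm:lower} shows that the exponent $n\lambda^2/p$ in Corollary~\ref{cor:asym} is optimal up to a constant factor.

The same networks show that (\ref{eq:gap}) cannot in general be replaced by the $o(1)$ conditions in the main text of \cite{bvn}. Let $N=n$, $\lambda=n^{-1/4}$ and $p=\lceil\sqrt n/\log\log n\rceil$. Then $m\lambda^2\to0$ and $p/(n\lambda^2)\to0$. However, $e^{-n\lambda^2/\kappa}\ge1/\log n$, so by (\ref{eq:lower}) SG fails with probability tending to one.

\section{Conclusion}

Consistency of the gLasso for SMART networks follows from convexity, Gaussian regression and the chi-square tail bound. The proof also shows what limits the error exponent. The oracle needs only constant accuracy, which it attains except with probability $e^{-\Omega(n)}$. A false link can be created by a sample correlation of order $\lambda$, and this is far more likely when $\lambda$ is small. Like the theorem of \cite{bvn}, our results concern independent rows and do not cover a single long trajectory.

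\appendices

\section{Proof of Consistency}
\label{app:main}

\subsection*{Two Elementary Bounds}

The first is the standard chi-square bound (cf.\ \cite{lm}). Let $g$ be a centered Gaussian vector whose covariance has norm at most $s$ and trace at most $M$. For $0<\epsilon\le1$ and either sign,
\begin{equation}
\label{eq:chi}
\Pb\big(\pm(\|g\|^2-\E\|g\|^2)\ge\epsilon M\big)\le e^{-\epsilon^2M/(8s)}.
\end{equation}
Indeed, let $s_l$ be the eigenvalues of the covariance and let $\theta=\pm\epsilon/(4s)$. Since $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le\frac14$,
\[
\log\E\, e^{\theta(\|g\|^2-\E\|g\|^2)}=\sum_l\Big(-\theta s_l-\tfrac12\log(1-2\theta s_l)\Big)\le2\theta^2sM,
\]
and Markov's inequality gives (\ref{eq:chi}).

The second turns estimates at single points into a bound on a whole convex set.

\begin{lemma}
\label{lem:volume}
Let $|\cdot|$ be a norm on $\Rb^d$, with ball $B=\{|h|\le1\}$ and shell $A=\{2\le|h|\le3\}$. Let $K$ be a random closed convex set such that $\Pb(h\notin K)\le q$ for each $h\in B$ and $\Pb(h\in K)\le q$ for each $h\in A$. Then, except with probability at most $(1+6^d)q$, the set $K$ is nonempty and contained in $\{|h|<5\}$.
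\end{lemma}

\begin{IEEEproof}
Let $W=\vol(B\setminus K)+2^d\vol(A\cap K)$. By Fubini's theorem, $\E W\le(1+6^d)q\vol(B)$. By Markov's inequality, it suffices to show that $W\ge\vol(B)$ whenever the conclusion fails. This is clear if $K$ misses $B$. Otherwise, by convexity, $K$ contains a point $h_0$ with $|h_0|=5$. The midpoint map $h\mapsto(h_0+h)/2$ then sends $B\cap K$ into $A\cap K$, so $2^d\vol(A\cap K)\ge\vol(B\cap K)$.
\end{IEEEproof}

\subsection*{Excluding False Negatives}

Set $\gamma=1-C_{fcs}$ and $L=C_{max}/C_{min}$, and define
\[
\delta=\frac{\gamma C_{con}}{4(1+L)},\qquad
\eta=\frac{C_{min}\delta^2}{25},\qquad
D=C_{power}+9\eta,\qquad
c=\min\Big\{\frac{\eta^2}{4\delta^2},\ \frac{\eta^2}{16D^2},\ \frac{\gamma^2}{256D(1+C_{power})}\Big\}.
\]
Fix a node $i$ and drop it from the notation. Then $y=X_Sa+u$, where $u\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma^2\le C_{power}$. The vector $a$ has dimension $d\le mp\le c^2n$, by Assumption~\ref{as:scale}. Up to an additive constant, the objective (\ref{eq:sg}) at $b_S=a+h$, $b_{S^C}=0$ is
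\[
f(h)=\frac1n\|u-X_Sh\|^2+\lambda\sum_{k\in S}\big(\|a_k+h_k\|-\|a_k\|\big).
\]
Almost surely $X_S$ has full column rank, so $f$ has a unique minimizer $\hat h$. The oracle estimate is $\hat a=a+\hat h$, and its residual is $r=u-X_S\hat h$. We claim that
\begin{equation}
\label{eq:oracle}
\mathcal E=\big\{\|\hat h\|<\delta,\ \|r\|^2\le nD\big\}\quad\text{has probability at least }1-4e^{-cn}.
\end{equation}

Use the norm $|h|=(h^TR_{S,S}h/\eta)^{1/2}$. Assumption~\ref{as:min} gives $\|h\|\le\delta|h|/5$. Hence, for $|h|\le5$, the penalty term of $f$ has absolute value at most $\lambda\sqrt m\,\delta\le\eta/2$.

For a fixed $h$ with $|h|\le3$, the entries of $u-X_Sh$ are independent centered Gaussians of variance $\sigma^2+\eta|h|^2\le D$. Apply (\ref{eq:chi}) with $s=D$, $M=nD$ and $\epsilon=\eta/D$, and add the penalty term. Except with probability at most $q=2e^{-2cn}$,
\begin{equation}
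\label{eq:point}
\big|f(h)-\sigma^2-\eta|h|^2\big|<\tfrac32\eta.
\end{equation}
Let $K=\{h:f(h)\le\sigma^2+\frac52\eta\}$. Inequality (\ref{eq:point}) puts $h$ inside $K$ if $|h|\le1$ and outside $K$ if $2\le|h|\le3$, so Lemma~\ref{lem:volume} applies. Its exceptional probability is at most $4e^{-cn}$, because $6^d\le6^{c^2n}\le e^{cn}$.

A nonempty sublevel set contains the minimizer. So outside the exceptional event we have $|\hat h|<5$, which gives $\|\hat h\|<\delta$, and also $\|r\|^2/n\le f(\hat h)+\eta/2\le\sigma^2+3\eta\le D$. This proves (\ref{eq:oracle}). (If $S$ is empty, (\ref{eq:point}) at $h=0$ already gives (\ref{eq:oracle}), and the terms indexed by $S$ below are absent.)

Since $\delta<C_{con}$, Assumption~\ref{as:con} shows that every block $\hat a_k$ is nonzero on $\mathcal E$.

\subsection*{Excluding False Positives}

Let $z$ and $\hat z$ have blocks $z_k=a_k/\|a_k\|$ and $\hat z_k=\hat a_k/\|\hat a_k\|$, $k\in S$. On $\mathcal E$ the function $f$ is differentiable at $\hat h$, and its gradient vanishes:
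\begin{equation}
\label{eq:stationary}
\frac{2}{n\lambda}X_S^Tr=\hat z.
\end{equation}
The identity $\|a_k\|(\hat z_k-z_k)=\hat h_k+(\|a_k\|-\|\hat a_k\|)\hat z_k$ gives $\|\hat z_k-z_k\|\le2\|\hat h_k\|/C_{con}$, and therefore $\|\hat z-z\|\le2\delta/C_{con}$.

For $j\notin S$, write $X_j=X_S\Psi_{j,S}+V_j$. By (\ref{eq:stationary}),
\begin{equation}
\label{eq:split}
w_j:=\frac{2}{n\lambda}X_j^Tr=\Psi_{j,S}^Tz+\Psi_{j,S}^T(\hat z-z)+g_j,
\qquad g_j=\frac{2}{n\lambda}V_j^Tr.
\end{equation}
The first term has norm at most $1-\gamma$, by Assumption~\ref{as:fcs}. Assumptions~\ref{as:min} and~\ref{as:max} give $\|\Psi_{j,S}\|\le L$, so the second has norm at most $2L\delta/C_{con}\le\gamma/2$. Thus $\|w_j\|<1$ on $\mathcal E$ as soon as $\|g_j\|<\gamma/2$.

The matrix $V_j$ is uncorrelated with $X_S$ by the definition of $\Psi_{j,S}$, and with $u$ because it depends only on the past. By joint Gaussianity it is independent of $(X_S,u)$. Its rows are independent, with covariance $R_{j,j}-R_{j,S}R_{S,S}^{-1}R_{S,j}\preceq R_{j,j}$.

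Condition on $(X_S,u)$, which determines both $r$ and $\mathcal E$. On $\mathcal E$, the vector $g_j$ is then centered Gaussian with covariance at most $\frac{4D}{n\lambda^2}R_{j,j}$. This matrix has norm at most $s=4D\kappa/(n\lambda^2)$. By Assumptions~\ref{as:scale} and~\ref{as:power}, its trace is at most $4DC_{power}c\le\gamma^2/8$. So (\ref{eq:chi}), with $M=\gamma^2/8$ and $\epsilon=1$, yields
\begin{equation}
\label{eq:noise}
\Pb\big(\mathcal E\cap\{\|g_j\|\ge\gamma/2\}\big)\le\exp\Big(-\frac{\gamma^2n\lambda^2}{256D\kappa}\Big)\le e^{-cn\lambda^2/\kappa}.
\end{equation}

Now suppose that $\mathcal E$ holds and that $\|w_j\|<1$ for all $j\notin S$. Let $b^*$ be $\hat a$ extended by zeros. The convex function $F(b)-\lambda\sum_{j\notin S}\|b_j\|$ is differentiable at $b^*$. Its gradient there is zero in the blocks of $S$ and $-\lambda w_j$ in each block $j\notin S$. It lies above its tangent plane, so for every $b$,
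\[
F(b)\ge F(b^*)+\lambda\sum_{j\notin S}\big(1-\|w_j\|\big)\|b_j\|.
\]
Hence $b^*$ minimizes $F$, and every minimizer vanishes outside $S$ and so equals $b^*$. The nonzero blocks of $b^*$ are exactly those in $S$.

\subsection*{Union Bound}

Adding the failure probability in (\ref{eq:oracle}) over $N$ nodes, and (\ref{eq:noise}) over at most $N^2$ pairs $(i,j)$, gives (\ref{eq:bound}). This proves Theorem~\ref{thm:main}.

\section{Proof of the Lower Bound}
\label{app:lower}

Let $\rho=(\kappa-1)/p\in[0,1]$. Let $\one\in\Rb^p$ be the vector of ones and $e_p$ the last coordinate vector. Take $N$ independent nodes, with $S_i=\{i\}$ and
\[
a_{i,i}=a=\frac12e_p+\frac{\rho}{2\kappa}\one,\qquad
\E[u_i^2(t)]=\sigma^2=\frac34+\frac{\rho}{4\kappa}.
\]
The coefficients are nonnegative and sum to less than one, so the recursion is stable. For $R=I_p+\rho\one\one^T$, direct calculation gives
\[
Ra=\tfrac12e_p+\rho\one,\qquad a^TRa+\sigma^2=1+\rho.
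\]
So if $p$ consecutive values have covariance $R$, the next value has variance $1+\rho$ and covariance $\rho$ with each of its $p-1$ immediate predecessors. The recursion therefore preserves $R$, and $R_{i,i}=R$. This matrix satisfies $R\succeq I_p$ and $\|R\|=\kappa$. Moreover $\|a\|\ge\frac12$, and all covariances between distinct nodes vanish. Assumptions~\ref{as:power}--\ref{as:fcs} thus hold with the stated constants.

Let $r$ be the oracle residual at node $1$. Its squared norm is at least the least squares residual sum of squares of $y_1$ on $X_1$, which has law $\sigma^2\chi^2_{n-p}$. Since $\sigma^2\ge\frac34$ and $n-p\ge n/2$, inequality (\ref{eq:chi}) with $\epsilon=\frac13$ shows that $\|r\|^2\ge n/4$ with probability at least $1-e^{-n/144}$.

A minimizer of $F_1$ with the correct support must be the oracle estimate. Perturbing its $j$th block along $\pm v$, where $v=\one/\sqrt p$, shows that then
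\begin{equation}
\label{eq:necessary}
|r^TX_jv|\le n\lambda/2\qquad\text{for } j=2,\dots,N.
\end{equation}
The vectors $X_jv\sim\mathcal N(0,\kappa I_n)$ are independent of each other and of $r$. Put $\tau=\lambda\sqrt{n/\kappa}$ and let $\xi\sim\mathcal N(0,1)$. Given $r$ with $\|r\|^2\ge n/4$, the inequalities (\ref{eq:necessary}) fail independently, each with probability at least
\[
\Pb(|\xi|>\tau)\ge\sqrt{2/\pi}\;e^{-(\tau+1)^2/2}\ge\sqrt{2/\pi}\;e^{-\tau^2-1}\ge\tfrac14e^{-\tau^2}.
\]
The conditional probability that they all hold is thus at most $\exp(-\frac{N-1}{4}e^{-\tau^2})$, which proves (\ref{eq:lower}).

\section{Proof of Corollary~\ref{cor:scsg}}
\label{app:scsg}

In Appendix~\ref{app:main}, delete the term $k=i$ from the penalties in $F$ and $f$, and set $z_i=\hat z_i=0$. The bound $\eta/2$ on the penalty term still holds, so (\ref{eq:oracle}) is unchanged. Equation (\ref{eq:stationary}) and the bound on $\|\hat z-z\|$ also remain valid. The norm of the first term in (\ref{eq:split}) is now the score (\ref{eq:fcs}) without its term $k=i$. The rest of the argument applies as written.

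\begin{thebibliography}{12}

\bibitem{bvn}
A.~Bolstad, B.~Van~Veen, and R.~Nowak, ``Causal network inference via group sparse regularization,'' \emph{IEEE Trans. Signal Processing}, vol.~59, no.~6, pp.~2628--2641, 2011. arXiv:1106.0762.

\bibitem{yuan}
M.~Yuan and Y.~Lin, ``Model selection and estimation in regression with grouped variables,'' \emph{J. Royal Statistical Society B}, vol.~68, no.~1, pp.~49--67, 2006.

\bibitem{mb}
N.~Meinshausen and P.~B\"uhlmann, ``High-dimensional graphs and variable selection with the Lasso,'' \emph{Annals of Statistics}, vol.~34, no.~3, pp.~1436--1462, 2006.

\bibitem{wainwright}
M.~Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Information Theory}, vol.~55, no.~5, pp.~2183--2202, 2009.

\bibitem{bach}
F.~Bach, ``Consistency of the group Lasso and multiple kernel learning,'' \emph{J. Machine Learning Research}, vol.~9, pp.~1179--1225, 2008.

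\bibitem{owj}
G.~Obozinski, M.~Wainwright, and M.~Jordan, ``Support union recovery in high-dimensional multivariate regression,'' \emph{Annals of Statistics}, vol.~39, no.~1, pp.~1--47, 2011.

\bibitem{basu}
S.~Basu, A.~Shojaie, and G.~Michailidis, ``Network Granger causality with inherent grouping structure,'' \emph{J. Machine Learning Research}, vol.~16, pp.~417--453, 2015.

\bibitem{lee}
J.~Lee, Y.~Sun, and J.~Taylor, ``On model selection consistency of regularized M-estimators,'' \emph{Electronic J. Statistics}, vol.~9, pp.~608--642, 2015.

\bibitem{ds}
K.~Davidson and S.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001, pp.~317--366.

\bibitem{hp}
N.~L. Hjort and D.~Pollard, ``Asymptotics for minimisers of convex processes,'' preprint, 1993. arXiv:1107.3806.

\bibitem{ny}
A.~Nemirovsky and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

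\bibitem{lm}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, vol.~28, no.~5, pp.~1302--1338, 2000.

\end{thebibliography}

\end{document}
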